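# An Almost-Aufbau Principle for Constrained Density Functional Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of constrained density functional theory (CDFT) need not occupy the lowest levels of its effective Hamiltonian, although the standard double-loop solver assumes that it does. We ask whether this failure accumulates as atoms and constraints are added, and show that for fragment-local constraints it does not. At every second-order stationary point, the sum of all level inversions is controlled by the largest inversion, the coupling between fragments, and a curvature parameter that vanishes for density functionals on a grid. The constant is independent of the numbers of electrons, basis functions, and fragments. For commuting constraints, we further prove that the duality gap of the linear subproblem is at most an absolute constant times the coupling. Without locality, both quantities can grow like the square root of the number of constraints.

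## 1 Introduction

CDFT minimizes an electronic energy while prescribing quantities such as fragment charges or atomic magnetic moments. We work with the discretization studied by Su, Hu, Liu, and Hu [1], written in terms of the projector $P=XX^\top$:

$$
\min_{P\in\mathcal G} f(P)\quad\text{s.t.}\quad \operatorname{Tr}(W_jP)=b_j,\quad j=1,\dots,m. \tag{1.1}
$$

Here $W_j\in\mathbb S^n$, and $\mathcal G$ is the set of orthogonal projectors of rank $p$ on $\mathbb R^n$, with $1\le p<n$. The *ensemble relaxation* replaces $\mathcal G$ by its convex hull

$$
\mathcal K:=\{Y\in\mathbb S^n: 0\preceq Y\preceq I,\ \operatorname{Tr}Y=p\}.
$$

We denote the two optimal values by $E_{\rm pure}$ and $E_{\rm ens}$.

At a Karush–Kuhn–Tucker point of (1.1), $P$ commutes with the effective Hamiltonian $F:=\nabla f(P)+\sum_j\mu_jW_j$. The double-loop method of Wu and Van Voorhis [2] also imposes the *aufbau principle*, which says that $P$ occupies the $p$ lowest levels of $F$. Su et al. observe that this principle can fail, and their subspace splitting algorithm DASSP does not require it. They single out problems with many constraints as a future application. This suggests a quantitative question:

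*How far from the aufbau filling can a CDFT solution be, and does the discrepancy grow with the number of constraints?*

Let $\varepsilon_1\ge\varepsilon_2\ge\cdots$ be the eigenvalues of $F$ on $\operatorname{Ran}P$, and let $\varepsilon'_1\le\varepsilon'_2\le\cdots$ be those on $\ker P$. Define the *inversions* and the *aufbau defect* by

$$
\Delta_i:=\max\{\varepsilon_i-\varepsilon'_i,0\},\qquad
\mathcal D(F,P):=\sum_{i=1}^{\min\{p,n-p\}}\Delta_i=\operatorname{Tr}(FP)-\min_{Y\in\mathcal K}\operatorname{Tr}(FY). \tag{1.2}
$$

The last equality holds because exchanging the inverted pairs produces the $p$ lowest levels. Thus $\mathcal D=0$ exactly when the aufbau principle holds.

For linear $f$, counting the negative directions of the Hessian at a regular local minimizer gives $\mathcal D\le\sqrt m\,\Delta_1$. This is sharp for general $W_j$ (Section 5.3). Many constraints used in CDFT, however, have the following structure, which we assume in Sections 2–4.

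**Assumption 1.1 (Locality).** In some orthonormal basis, $\mathbb R^n=\mathbb R^{n_1}\oplus\cdots\oplus\mathbb R^{n_M}$, and every $W_j$ belongs to a space of block-diagonal matrices

$$
\mathcal W=\mathcal W_1\oplus\cdots\oplus\mathcal W_M,\qquad \mathcal W_a\subseteq\mathbb S^{n_a},\quad \dim\mathcal W_a\le k,
$$

where $k\ge1$. We call the summands $\mathbb R^{n_a}$ *fragments*. The *coupling* of $H\in\mathbb S^n$ is

$$
h(H):=\min\{\|H-D\|_2: D\in\mathbb S^n\text{ is block diagonal}\}.
$$

*Remark 1.1.* Any commuting family satisfies the assumption with $k=1$, taking its joint eigenspaces as fragments. This includes the charge-transfer constraints of [1, Appendix B]. For real spinors, charges and magnetic moments defined by orthonormal localized orbitals give $k=3$, as do arbitrary weight functions on a real-space grid. The number and sizes of the fragments are unrestricted.

**Contributions.** We obtain three results.

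- Every second-order stationary point of (1.1) satisfies
$$\mathcal D(F,P)\le 352k^3\big(\Delta_1+h(\nabla f(P))+\chi\big),$$
where $\chi$ measures the curvature of $f$ orthogonally to $\mathcal W$ (Theorem 3.1). The constant does not depend on $n$, $p$, $m$, or $M$.
- Fixed points of undamped DASSP satisfy $\Delta_1\le\beta$, where $\beta$ is its penalty parameter. For convex $f$, a fixed point that is a regular local minimizer is therefore globally optimal up to an additive error depending only on $k$, $\beta$, the coupling, and $\chi$ (Corollary 3.1).
- For every $Y\in\mathcal K$ and $H\in\mathbb S^n$, some $P\in\mathcal G$ has exactly the diagonal of $Y$ and satisfies $\operatorname{Tr}(HP)\le\operatorname{Tr}(HY)+4930\|H\|_2$ (Theorem 4.1). For commuting constraints, the inner problem of the double-loop method thus has a duality gap bounded independently of the dimensions (Corollary 4.1).

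**Literature review related to aufbau estimates and relaxations.** Without density constraints, the aufbau principle holds for unrestricted Hartree–Fock minimizers [3]. For Kohn–Sham minimizers, Manganello [4] recently proved an orbital-by-orbital estimate by rotating pairs of orbitals. Such rotations generally violate the constraints in (1.1).

Horn [5] showed that every diagonal attained in $\mathcal K$ is attained in $\mathcal G$, with no control of the energy. The energy difference is a discrete analogue of the difference between the Slater and mixed-state kinetic functionals reviewed in [6]. Extending Pataki's rank bound [7], Tantipongpipat et al. [8] showed that extreme points of relaxations such as ours have $O(\sqrt m)$ fractional eigenvalues. Their rounding procedures may increase the rank or violate the constraints. Ours preserves both, with a loss independent of $m$.

We borrow the idea of averaging a second-order condition over many directions from the Grothendieck-type inequalities of Montanari [9] and Mei et al. [10]; see [11] for a recent extension. In [9, 10] the feasible set is a product of manifolds, so a direction can be made feasible one site at a time. In (1.1), orthonormality of the orbitals couples all fragments. Our main new ingredient, Lemma 2.3, controls the resulting nonlocal correction without any assumption on its conditioning.

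**Organization.** Section 2 develops this estimate. Sections 3 and 4 treat the aufbau defect and the duality gap. Section 5 gives examples, and Section 6 concludes.

**Notation.** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$ and $[A,B]=AB-BA$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. For a linear map $\Gamma$ between Euclidean spaces, $\|\Gamma\|_{\rm HS}$ is its Hilbert–Schmidt norm, and $\|\Gamma\|_{\mathcal S}$ is the Hilbert–Schmidt norm of its restriction to a subspace $\mathcal S$.

## 2 Methodological developments

If $r$ occupied levels lie above $r$ empty ones, there are $r^2$ rotations that lower $\operatorname{Tr}(FP)$. We show that making all of them tangent to the constraints requires corrections of total squared norm only $O(r)$.

We begin with a statement about subspaces. Its proof combines Auerbach's maximal-volume basis with a leave-one-out argument familiar from geometric optimization [12].

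**Lemma 2.1.** *Let $\mathcal S_1,\dots,\mathcal S_M$ be subspaces of dimension at most $k$ of a Euclidean space. Say that a subspace $\mathcal E$ covers the ordered pair $(a,c)$ if*

$$
\operatorname{dist}(\xi,\mathcal E)\le k\operatorname{dist}(\xi,\mathcal S_c)\qquad\text{for all }\xi\in\mathcal S_a.
$$

*For every probability vector $\pi\in\mathbb R^M$ and integer $q\ge1$, there is a subspace $\mathcal E$ with $\dim\mathcal E\le kq$ and*

$$
\sum_{(a,c)\text{ not covered}}\pi_a\pi_c\le\frac{k}{q+1}.
$$

*Proof.* Fix indices $a,c_0,\dots,c_q$, and put $\mathcal E_i:=\sum_{l\ne i}\mathcal S_{c_l}$. We claim that $\mathcal E_i$ covers $(a,c_i)$ for all but at most $k$ values of $i$. This is clear if $\mathcal S_a=\{0\}$. Otherwise, for $\epsilon>0$, consider the compact sets

$$
\mathcal B_i:=\{\xi\in\mathcal S_a:\operatorname{dist}(\xi,\mathcal S_{c_i})+\epsilon\|\xi\|\le1\}.
$$

Choose a basis $\xi_1,\dots,\xi_d$ of $\mathcal S_a$ from $\bigcup_i\mathcal B_i$ with maximal volume. Pick $i_t$ with $\xi_t\in\mathcal B_{i_t}$, and let $\mathcal I:=\{i_1,\dots,i_d\}$, so that $|\mathcal I|\le k$. By Cramer's rule, every element of the union has coordinates of absolute value at most one in this basis.

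If $i\notin\mathcal I$, each $\xi_t$ is within distance one of $\mathcal E_i$. Hence $\operatorname{dist}(\xi,\mathcal E_i)\le k$ on $\mathcal B_i$. By homogeneity,

$$
\operatorname{dist}(\xi,\mathcal E_i)\le k\big(\operatorname{dist}(\xi,\mathcal S_{c_i})+\epsilon\|\xi\|\big)\qquad(\xi\in\mathcal S_a,\ i\notin\mathcal I).
$$

The same set $\mathcal I$ occurs along some sequence $\epsilon\to0$, which proves the claim.

Now draw $a,c_0,\dots,c_q$ independently from $\pi$. By symmetry, $\mathcal E_0$ fails to cover $(a,c_0)$ with probability at most $k/(q+1)$. Fix $c_1,\dots,c_q$ for which the conditional probability obeys the same bound, and take $\mathcal E=\mathcal E_0$. ∎

For $A\in\mathbb R^{n\times q}$, let $A_a$ be its block of rows in fragment $a$. Define $\Gamma_{ac}(g):=A_agA_c^\top$ for $g\in\mathbb R^{q\times q}$.

**Lemma 2.2.** *If $\|A\|_2\le1$ and $\mathcal S_1,\dots,\mathcal S_M\subseteq\mathbb R^{q\times q}$ are subspaces of dimension at most $k$, then*

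$$
\sum_{a,c}\|\Gamma_{ac}\|_{\mathcal S_a+\mathcal S_c}^2\le11k^3q.
$$

*Proof.* Assume $A\neq0$, and put $\alpha_a:=\|A_a\|^2$, so that $\sum_a\alpha_a\le q$. For every subspace $\mathcal S$,

$$
\|\Gamma_{ac}\|_{\mathcal S}^2\le\alpha_a\alpha_c,\qquad
\sum_c\|\Gamma_{ac}\|_{\mathcal S}^2\le\alpha_a\dim\mathcal S,\qquad
\sum_{a,c}\|\Gamma_{ac}\|_{\mathcal S}^2\le\dim\mathcal S. \tag{2.1}
$$

These follow, respectively, from $\|\Gamma_{ac}\|_{\rm HS}^2=\alpha_a\alpha_c$, from $\|A_agA^\top\|^2\le\alpha_a\|g\|^2$, and from $\|AgA^\top\|\le\|g\|$. The middle bound also holds with the roles of $a$ and $c$ exchanged.

Take $\mathcal E$ from Lemma 2.1, with $\pi$ proportional to $\alpha$. Call $(a,c)$ *good* if both $(a,c)$ and $(c,a)$ are covered. By the first bound in (2.1), the other pairs contribute at most $2q^2k/(q+1)\le2kq$.

For a good pair, choose a linear decomposition $g=\xi+\xi'$ of the elements of $\mathcal S_a+\mathcal S_c$, with $\xi\in\mathcal S_a$ and $\xi'\in\mathcal S_c$. Let $R$ be the orthogonal projection onto $\mathcal E^\perp$. Since $\operatorname{dist}(\xi,\mathcal S_c)\le\|g\|$, we have $\|R\xi\|\le k\|g\|$, and likewise $\|R\xi'\|\le k\|g\|$. The identity $g=(I-R)g+R\xi+R\xi'$ now gives

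$$
\|\Gamma_{ac}\|_{\mathcal S_a+\mathcal S_c}\le\|\Gamma_{ac}\|_{\mathcal E}+k\|\Gamma_{ac}\|_{R\mathcal S_a}+k\|\Gamma_{ac}\|_{R\mathcal S_c}.
$$

By Minkowski's inequality and the last two bounds in (2.1), the good pairs contribute at most $(1+2k)^2kq$. Finally, $(1+2k)^2k+2k\le11k^3$. ∎

We can now bound the component of a block of rotations along the constraint gradients. The weight $J$ below will absorb large multipliers.

**Lemma 2.3.** *Let $Y\in\mathbb S^n$, and let $J\in\mathbb S^n$ be block diagonal and positive definite. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto*

$$
\{J^{-1}[W,Y]J^{-1}:W\in\mathcal W\}.
$$

*For every $A\in\mathbb R^{n\times q}$ and every orthonormal family $(g_t)$ in $\mathbb R^{q\times q}$,*

$$
\sum_t\|\Pi(Ag_tA^\top)\|^2\le11k^3q\,\|A\|_2^4.
$$

*Proof.* By scaling, assume $\|A\|_2=1$. Put $\Theta(g):=\Pi(AgA^\top)$, and choose a linear map $g\mapsto W(g)\in\mathcal W$ with $\Theta(g)=J^{-1}[W(g),Y]J^{-1}$. Its $a$-th block $g\mapsto W_a(g)$ has rank at most $k$. Let $\mathcal S_a$ be the orthogonal complement of the kernel of this block map. The $(a,c)$ block of $\Theta$,

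$$
\Theta_{ac}(g)=J_a^{-1}\big(W_a(g)Y_{ac}-Y_{ac}W_c(g)\big)J_c^{-1},
$$

vanishes on $(\mathcal S_a+\mathcal S_c)^\perp$. Since $\Pi$ is an orthogonal projection,

$$
\|\Theta\|_{\rm HS}^2=\sum_{a,c}\langle\Theta_{ac},\Gamma_{ac}\rangle_{\rm HS}
\le\sum_{a,c}\|\Theta_{ac}\|_{\rm HS}\|\Gamma_{ac}\|_{\mathcal S_a+\mathcal S_c}
\le\|\Theta\|_{\rm HS}\sqrt{11k^3q}.
$$

The last step uses the Cauchy–Schwarz inequality and Lemma 2.2. ∎

## 3 Aufbau analysis

In this section, $f$ is twice continuously differentiable near the point under consideration.

**Definition 3.1.** A feasible $P$ is *second-order stationary* with multiplier $\mu$ if $[F,P]=0$ and

$$
\operatorname{Tr}\big(F[\Omega,[\Omega,P]]\big)+\nabla^2f(P)\big([\Omega,P],[\Omega,P]\big)\ge0
$$

for every skew-symmetric $\Omega$ such that $\langle W_j,[\Omega,P]\rangle=0$ for all $j$.

We call a local minimizer *regular* if the matrices $[W_j,P]$ are linearly independent. This is the constraint qualification assumed in [1]. A regular local minimizer is second-order stationary with its unique multiplier, by the standard necessary conditions in the parametrization $\Omega\mapsto e^\Omega Pe^{-\Omega}$.

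**Assumption 3.1.** There are finitely many $B_\alpha\in\mathbb S^n$ and a number $\chi\ge0$ such that $\mathcal N(K):=\sum_\alpha\langle B_\alpha,K\rangle^2$ satisfies:

- (A1) $\big\|\sum_\alpha B_\alpha^2\big\|_2\le\chi$, and $\mathcal N(K)\le\chi\|K\|^2$ for all $K\in\mathbb S^n$;
- (A2) $\nabla^2f(P)(K,K)\le\mathcal N(K)$ for all $K\in\mathbb S^n$ orthogonal to $\mathcal W$.

*Remark 3.1.* The assumption always holds for some $\chi$: take the $B_\alpha$ to be a large multiple of an orthonormal basis. It holds with $\chi=0$ when

$$
f(Y)=\operatorname{Tr}(HY)+\phi(\operatorname{Proj}_{\mathcal W}Y), \tag{3.1}
$$

and in this case $h(\nabla f(P))=h(H)$. Kohn–Sham energies on a grid have this form, with the grid points as fragments and with $\phi$ containing the local potential, Hartree, and semilocal exchange-correlation terms. The coupling is then bounded by the norm of the kinetic matrix, which is controlled by the mesh width regardless of the size of the molecule.

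We state the central estimate with an additional matrix $Y$, as needed in Section 4.

**Lemma 3.1.** *Let $F\in\mathbb S^n$, $P\in\mathcal G$, and $Y\in\mathcal K$ commute pairwise. Suppose that every eigenvalue of $Y$ on $\operatorname{Ran}P$ exceeds every eigenvalue of $Y$ on $\ker P$ by at least $\theta>0$. Let $\mathcal N$ satisfy* (A1), *and suppose that*

$$
\operatorname{Tr}\big(F[\Omega,[\Omega,Y]]\big)+\mathcal N([\Omega,Y])\ge0 \tag{3.2}
$$

*for every skew-symmetric $\Omega$ with $[\Omega,Y]\perp\mathcal W$. Then*

$$
\theta\,\mathcal D(F,P)\le11k^3\big(24\Delta_1+32h(F)+17\chi\big).
$$

*Proof.* Write $C=11k^3$, $h=h(F)$, and $\mathcal D=\mathcal D(F,P)$. Let $r$ be the number of positive inversions, and assume $r\ge1$. Choose orthonormal joint eigenvectors $u_1,\dots,u_r\in\operatorname{Ran}P$ and $v_1,\dots,v_r\in\ker P$, with $F$-eigenvalues $\varepsilon_i$ and $\varepsilon_l'$. Denote their $Y$-eigenvalues by $y_i$ and $y_l'$. For $i,l\le r$,

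$$
0<\varepsilon_i-\varepsilon_l'\le\Delta_1,\qquad\theta\le y_i-y_l'\le1.
$$

Let $U\in\mathbb R^{n\times2r}$ have these vectors as columns. Adding a multiple of $I$ to $F$ changes neither the hypotheses nor the conclusion, so we may assume $\|FU\|_2\le\Delta_1/2$.

Write $F=D+T$, with $D$ block diagonal and $\|T\|_2=h$. Put $\ell:=\Delta_1/2+h$ and $J:=(I+D^2/\ell^2)^{1/2}$. Since $\|DU\|_2\le\ell$ and $\|DJ^{-1}\|_2\le\ell$,

$$
\|JU\|_2^2\le2,\qquad\|J^{-1}\|_2\le1,\qquad\|FJ^{-1}\|_2\le2\ell. \tag{3.3}
$$

With $\Pi$ as in Lemma 2.3, define the skew-symmetric matrices

$$
G_{il}:=v_lu_i^\top-u_iv_l^\top,\qquad
\Theta_{il}:=\Pi(JG_{il}J),\qquad
\Theta'_{il}:=\Pi(J^{-1}G_{il}J^{-1}),
$$

$$
\Xi_{il}:=J^{-1}\Theta_{il}J^{-1},\qquad\Omega_{il}:=G_{il}-\Xi_{il}.
$$

Each $\Omega_{il}$ is admissible in (3.2), because for $W\in\mathcal W$,

$$
\langle W,[\Omega_{il},Y]\rangle=\langle\Omega_{il},[W,Y]\rangle=\langle JG_{il}J-\Theta_{il},\,J^{-1}[W,Y]J^{-1}\rangle=0.
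$$

The matrices $U^\top G_{il}U/\sqrt2$ are orthonormal. Applying Lemma 2.3 with $q=2r$, first to $A=JU$ and then to $A=J^{-1}U$, gives

$$
\sum_{i,l}\|\Theta_{il}\|^2\le16Cr,\qquad\sum_{i,l}\|\Theta'_{il}\|^2\le4Cr. \tag{3.4}
$$

Let $Q(\Omega,\Omega'):=-\langle[F,\Omega],[Y,\Omega']\rangle$. This bilinear form is symmetric because $F$ and $Y$ commute, and $Q(\Omega,\Omega)$ is the first term in (3.2). In a joint eigenbasis one reads off

$$
Q(G_{il},\Omega')=-(\varepsilon_i-\varepsilon_l')(y_i-y_l')\langle G_{il},\Omega'\rangle.
$$

We have $\|G_{il}\|^2=2$, $\sum_{i,l}(\varepsilon_i-\varepsilon_l')=r\mathcal D$, and $\langle G_{il},\Xi_{il}\rangle=\langle\Theta'_{il},\Theta_{il}\rangle$. Together with (3.4), these give

$$
\sum_{i,l}Q(G_{il},G_{il})\le-2\theta r\mathcal D,\qquad
2\sum_{i,l}|Q(G_{il},\Xi_{il})|\le16Cr\Delta_1.
$$

By (3.3), $\|[F,\Xi_{il}]\|\le4\ell\|\Theta_{il}\|$ and $\|[Y,\Xi_{il}]\|\le\|\Xi_{il}\|\le\|\Theta_{il}\|$. Hence

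$$
\sum_{i,l}Q(\Xi_{il},\Xi_{il})\le64Cr\ell=Cr(32\Delta_1+64h).
$$

For the curvature term, note that $[G_{il},Y]=(y_i-y_l')(v_lu_i^\top+u_iv_l^\top)$. By (A1),

$$
\sum_{i,l}\mathcal N([G_{il},Y])\le4\sum_{\alpha,i,l}(v_l^\top B_\alpha u_i)^2\le4\sum_{\alpha,i}\|B_\alpha u_i\|^2\le4r\chi.
$$

Also $\sum_{i,l}\mathcal N([\Xi_{il},Y])\le16Cr\chi$, by (A1) and (3.4). It follows that

$$
\sum_{i,l}\mathcal N([\Omega_{il},Y])\le8r\chi+32Cr\chi\le34Cr\chi.
$$

Summing (3.2) over all $\Omega_{il}$, we obtain

$$
0\le-2\theta r\mathcal D+Cr(48\Delta_1+64h+34\chi).
$$

Division by $2r$ finishes the proof. ∎

We now arrive at the almost-aufbau principle.

**Theorem 3.1.** *Under Assumptions 1.1 and 3.1, every second-order stationary point of* (1.1) *satisfies*

$$
\sum_i\Delta_i=\mathcal D(F,P)\le352k^3\big(\Delta_1+h(\nabla f(P))+\chi\big).
$$

*In particular, $\Delta_i$ is at most $1/i$ times the right-hand side. If $f$ is convex on the feasible set of the ensemble relaxation, then also $f(P)-E_{\rm ens}\le\mathcal D(F,P)$.*

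*Proof.* Since all $W_j$ lie in $\mathcal W$, we have $h(F)=h(\nabla f(P))$, and Definition 3.1 together with (A2) implies (3.2) for $Y=P$. Apply Lemma 3.1 with $\theta=1$. The second statement holds because the $\Delta_i$ are nonincreasing. In the convex case, every feasible $Y\in\mathcal K$ satisfies

$$
f(Y)-f(P)\ge\langle\nabla f(P),Y-P\rangle=\operatorname{Tr}\big(F(Y-P)\big)\ge-\mathcal D(F,P).\qquad∎
$$

The term $\Delta_1$ cannot be omitted (Section 5.2), but DASSP controls it automatically. The undamped iteration, which is the default in the experiments of [1], takes $P^+$ to be a projector onto $p$ leading eigenvectors of $Y+\Lambda/\beta$. It then sets

$$
Y^+=Y-\eta\operatorname{Proj}_{\mathcal T}\big(\nabla f(Y)+\Lambda+\beta(Y-P^+)\big),\qquad
\Lambda^+=\Lambda+\tau\beta(Y^+-P^+),
$$

where $\mathcal T:=\{W_1,\dots,W_m\}^\perp\subseteq\mathbb S^n$ and $\beta,\eta,\tau>0$.

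**Corollary 3.1.** *Let $(P,Y,\Lambda)$ be a fixed point of this iteration such that $P$ is a regular local minimizer of* (1.1). *Under Assumptions 1.1 and 3.1,*

$$
\mathcal D(F,P)\le352k^3\big(\beta+h(\nabla f(P))+\chi\big).
$$

*If $f$ is convex as in Theorem 3.1, the same bound holds for $f(P)-E_{\rm pure}$.*

*Proof.* The dual update gives $Y=P$. The $Y$-update then gives $-\Lambda=\nabla f(P)+\sum_j\mu_jW_j=F$ for some $\mu$. Thus $P$ projects onto leading eigenvectors of $P-F/\beta$. This implies $[F,P]=0$, so $\mu$ is the unique multiplier. It also implies $1-\varepsilon_1/\beta\ge-\varepsilon_1'/\beta$, that is, $\Delta_1\le\beta$. Apply Theorem 3.1 and use $E_{\rm ens}\le E_{\rm pure}$. ∎

## 4 Duality gap analysis

For the optimal value we can remove the dependence on $\Delta_1$, and we need neither convexity nor a constraint qualification. Until Corollary 4.1, the fragments are the coordinate axes, $\mathcal W$ consists of all diagonal matrices, and $k=1$.

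Fix $\bar Y\in\mathcal K$, a number $h>0$, and $T\in\mathbb S^n$ with $\|T\|_2\le h$. As in [1], we separate the projector from the variable carrying the constraints. We measure their misalignment by a standard rank penalty [13]. For $\sigma,\kappa>0$, consider

$$
\Phi_\kappa(P,Y):=\operatorname{Tr}(TY)+\sigma\|\operatorname{diag}(Y-\bar Y)\|^2+2\kappa\varrho,\qquad
\varrho:=\operatorname{Tr}\big((I-P)Y\big),
$$

on the compact set $\mathcal G\times\mathcal K$. In the next three lemmas, $(P,Y)$ is a global minimizer of $\Phi_\kappa$. We refer to the eigenvalues of $Y$ as *occupations*.

**Lemma 4.1.** *There is a diagonal matrix $D=2\sigma\operatorname{Diag}(\operatorname{diag}(Y-\bar Y))+cI$, with $c\in\mathbb R$, such that $F:=T+D$ and $N:=F+\kappa(I-2P)$ have the following properties.*

1. *The matrices $F$, $P$, and $Y$ commute pairwise.*
2. *The occupations on $\operatorname{Ran}P$ are positive, those on $\ker P$ are less than one, and each of the former is at least each of the latter.*
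3. *On a joint eigenvector with occupation $y$, the eigenvalue of $N$ is nonpositive if $y>0$ and nonnegative if $y<1$.*

*Consequently, the largest inversion of $(F,P)$ is at most $2\kappa$.*

*Proof.* Since $P$ maximizes $\operatorname{Tr}(PY)$, it projects onto $p$ leading eigenvectors of $Y$. A matrix in $\mathcal K$ has at least $p$ positive eigenvalues and at most $p$ eigenvalues equal to one. This proves (2), and shows that $\ker(I-Y)\subseteq\operatorname{Ran}P$ and $\ker Y\subseteq\ker P$.

By first-order optimality, $Y$ minimizes $Y'\mapsto\operatorname{Tr}(NY')$ over $\mathcal K$, for any $c$. Choose $c$ so that the $p$-th smallest eigenvalue of $N$ is zero. Then $Y$ equals $I$ on the negative spectral subspace of $N$ and vanishes on the positive one. Thus $N$ preserves $\ker(I-Y)$ and $\ker Y$, on each of which $P$ is scalar, and $N$ vanishes on the remaining eigenspaces of $Y$. This proves (1) and (3). Finally, (2) and (3) give $F\preceq\kappa I$ on $\operatorname{Ran}P$ and $F\succeq-\kappa I$ on $\ker P$. ∎

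We next show that the misalignment is small, uniformly in the dimensions and in $\sigma$.

**Lemma 4.2.** *If $\kappa\ge h$, then $\varrho\le4h^2/\kappa^2$.*

*Proof.* Fix an orthonormal joint eigenbasis, and write $K_{xe}=x^\top Ke$ for matrix entries in this basis. The letter $e$ ranges over basis vectors with occupation $y_e\in(0,1)$, and $x$ over the others. Among the vectors $e$, those in $\operatorname{Ran}P$ are denoted by $u$ and those in $\ker P$ by $v$. The index $j$ refers to the original coordinates. By Lemma 4.1,

$$
Ne=0,\qquad Fu=\kappa u,\qquad Fv=-\kappa v,\qquad\sum_u(1-y_u)=\sum_vy_v=\varrho. \tag{4.1}
$$

Put $s_e:=y_e(1-y_e)$ and $w_{uv}:=y_u(1-y_v)$. Then $\sum_es_e\le2\varrho$ and $w_{uv}\ge\max\{s_u,s_v,y_u-y_v\}$.

*Step 1: a second-order inequality.* Let $K\in\mathbb S^n$ satisfy $K_{jj}=0$ for all $j$ and $K_{xx'}=0$ for all $x,x'$. We claim that

$$
2\kappa\sum_{u,v}\frac{K_{uv}^2}{w_{uv}}\le\sum_{x,e}\frac{|N_{xx}|\,K_{xe}^2}{|y_e-y_x|}. \tag{4.2}
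$$

Let $K_0$ be the compression of $K$ to the span of the vectors $e$. Its trace is zero. Define

$$
\Omega:=\sum_{x,e}\frac{K_{xe}}{y_e-y_x}(xe^\top-ex^\top),\qquad
\Omega':=\sum_{u,v}\frac{K_{uv}}{w_{uv}}(vu^\top-uv^\top).
$$

For small $|t|$, we have $Y(t):=e^{t\Omega}(Y+tK_0)e^{-t\Omega}\in\mathcal K$ and $P(t):=e^{t\Omega'}Pe^{-t\Omega'}\in\mathcal G$. The change in $\Phi_\kappa$ along these curves is exactly

$$
\operatorname{Tr}\big(N(Y(t)-Y)\big)+\sigma\|\operatorname{diag}(Y(t)-Y)\|^2-2\kappa\operatorname{Tr}\big((P(t)-P)Y(t)\big).
$$

Since $Y'(0)=K$, the middle term is $O(t^4)$. Since $NK_0=0$, the first term equals $\frac{t^2}{2}\operatorname{Tr}(N[\Omega,[\Omega,Y]])+O(t^3)$. By Lemma 4.1(3), its $t^2$ coefficient is the right-hand side of (4.2). The last trace has no linear term, and its $t^2$ coefficient is

$$
\sum_{u,v}\Big(\frac{2K_{uv}^2}{w_{uv}}-\frac{(y_u-y_v)K_{uv}^2}{w_{uv}^2}\Big)\ge\sum_{u,v}\frac{K_{uv}^2}{w_{uv}}.
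$$

Minimality of $(P,Y)$ now gives (4.2).

*Step 2: a random direction.* Let $S^+:=\sum_us_uuu^\top$, $S^-:=\sum_vs_vvv^\top$, and $S:=S^++S^-$. With independent uniform signs $\zeta_{uv}$, set

$$
G:=\sum_{u,v}\zeta_{uv}\sqrt{s_us_v}\,(uv^\top+vu^\top),\qquad
Z:=\operatorname{Diag}(G_{jj}/S_{jj}),\qquad
K:=G-\tfrac12(ZS+SZ).
$$

If $S_{jj}=0$, then $G_{jj}=0$, and we read quotients by $S_{jj}$ as zero. This $K$ is admissible in Step 1, and

$$
\mathbb E Z_{jj}^2=4S^+_{jj}S^-_{jj}/S_{jj}^2\le1.
$$

Put $\gamma:=h\sqrt{2\varrho}/\kappa$. Minimizing a scalar quadratic shows that

$$
4\kappa^2S^+_{jj}S^-_{jj}/S_{jj}\le S^+_{jj}(D_{jj}-\kappa)^2+S^-_{jj}(D_{jj}+\kappa)^2.
$$

By (4.1), $(D-\kappa I)u=-Tu$ and $(D+\kappa I)v=-Tv$. Summing over $j$ therefore gives

$$
\mathbb E\sum_es_e\|Ze\|^2=\sum_j\frac{4S^+_{jj}S^-_{jj}}{S_{jj}}\le\frac1{\kappa^2}\sum_es_e\|Te\|^2\le\gamma^2. \tag{4.3}
$$

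Because $Z$ commutes with $D$ and $Fe=\pm\kappa e$,

$$
NZe=\big(T+\kappa(I-2P)\pm\kappa I\big)Ze-ZTe.
$$

The matrix in parentheses has spectral norm at most $3\kappa$, and $\mathbb E\|ZTe\|^2\le h^2$. Hence

$$
\Big(\mathbb E\sum_es_e\|NZe\|^2\Big)^{1/2}\le3\kappa\gamma+\kappa\gamma=4\kappa\gamma. \tag{4.4}
$$

*Step 3: averaging.* We have $K_{xe}=-s_eZ_{xe}/2$ and $s_e\le|y_e-y_x|$. The right-hand side of (4.2) is thus at most $\frac14\sum_es_e\|Ze\|\,\|NZe\|$. By (4.3), (4.4), and the Cauchy–Schwarz inequality, its expectation is at most $\kappa\gamma^2$. Therefore

$$
\mathbb E\sum_{u,v}\frac{K_{uv}^2}{w_{uv}}\le\frac{\gamma^2}2.
$$

On the other hand, $G_{uv}-K_{uv}=(s_u+s_v)Z_{uv}/2$ and $s_u+s_v\le2w_{uv}$, so (4.3) gives

$$
\mathbb E\sum_{u,v}\frac{(G_{uv}-K_{uv})^2}{w_{uv}}\le\frac12\,\mathbb E\sum_{u,v}(s_u+s_v)Z_{uv}^2\le\frac{\gamma^2}2.
$$

Finally, $\sum_{u,v}G_{uv}^2/w_{uv}=\sum_{u,v}(1-y_u)y_v=\varrho^2$. The triangle inequality yields $\varrho^2\le2\gamma^2=4\varrho h^2/\kappa^2$, as required. ∎

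At $\kappa=4h$, the misalignment is small and the inversions are bounded, so Lemma 3.1 applies.

**Lemma 4.3.** *We have $\min\Phi_{4h}\le\operatorname{Tr}(T\bar Y)+4928h$.*

*Proof.* Let $\kappa=4h$. Lemma 4.2 gives $\varrho\le1/4$. By (4.1), the occupations are at least $3/4$ on $\operatorname{Ran}P$ and at most $1/4$ on $\ker P$.

Conjugating both $P$ and $Y$ by $e^{t\Omega}$ leaves $\varrho$ unchanged. If $\operatorname{diag}[\Omega,Y]=0$, the second derivative of $\Phi_\kappa$ along this curve at $t=0$ is $\operatorname{Tr}(F[\Omega,[\Omega,Y]])$. Thus (3.2) holds with $\mathcal N=0$. Lemma 3.1, with $\theta=1/2$, $\Delta_1\le8h$, and $h(F)\le h$, gives

$$
\mathcal D(F,P)\le22(192+32)h=4928h.
$$

The form of $D$ implies $\operatorname{Tr}(D(Y-\bar Y))=2\sigma\|\operatorname{diag}(Y-\bar Y)\|^2$, and (4.1) implies $\operatorname{Tr}(F(P-Y))=2\kappa\varrho$. Consequently,

$$
\Phi_\kappa(P,Y)-\operatorname{Tr}(T\bar Y)\le\operatorname{Tr}\big(F(Y-\bar Y)\big)+2\kappa\varrho=\operatorname{Tr}\big(F(P-\bar Y)\big)\le\mathcal D(F,P).\qquad∎
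$$

It remains to send both penalty parameters to infinity.

**Theorem 4.1.** *For every $H\in\mathbb S^n$ and $\bar Y\in\mathcal K$, there is $P\in\mathcal G$ with $\operatorname{diag}P=\operatorname{diag}\bar Y$ and*

$$
\operatorname{Tr}(HP)\le\operatorname{Tr}(H\bar Y)+4930\min_{D_0\text{ diagonal}}\|H-D_0\|_2.
$$

*Proof.* Let $D_0$ attain the minimum, put $T:=H-D_0$, and take any $h>\|T\|_2$. For fixed $\sigma$, let $\varphi(\kappa):=\min\Phi_\kappa$. Evaluating $\Phi_{\kappa'}$ at a minimizer of $\Phi_\kappa$ and using Lemma 4.2, we get

$$
\varphi(\kappa')\le\varphi(\kappa)+8h^2(\kappa'-\kappa)/\kappa^2\qquad(\kappa'\ge\kappa\ge h).
$$

Sum this over partitions of $[4h,\kappa]$ with mesh tending to zero. With Lemma 4.3, this gives

$$
\varphi(\kappa)\le\varphi(4h)+\int_{4h}^\infty\frac{8h^2}{t^2}\,dt\le\operatorname{Tr}(T\bar Y)+4930h
$$

for every $\kappa\ge4h$ and every $\sigma>0$.

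Let $\sigma=\kappa\to\infty$, and take an accumulation point $(P,Y)$ of the minimizers. The uniform bound forces $\operatorname{diag}Y=\operatorname{diag}\bar Y$ and $\operatorname{Tr}((I-P)Y)=0$. Since $Y\in\mathcal K$, the latter implies $Y=P$. Hence

$$
\operatorname{Tr}\big(H(P-\bar Y)\big)=\operatorname{Tr}\big(T(P-\bar Y)\big)\le4930h.
$$

Letting $h\downarrow\|T\|_2$ and using compactness of $\mathcal G$ completes the proof. ∎

We now return to fragments of arbitrary size.

**Corollary 4.1.** *Suppose that each $\mathcal W_a$ consists of the multiples of the identity, as can be arranged whenever the $W_j$ commute. Let $f$ have the form* (3.1), *with $\phi$ continuous. If the ensemble relaxation is feasible, then so is* (1.1), *and*

$$
0\le E_{\rm pure}-E_{\rm ens}\le4930\,h(H).
$$

*Proof.* Choose a basis within each fragment that diagonalizes a block-diagonal matrix nearest to $H$. Apply Theorem 4.1 in this basis to an ensemble minimizer $\bar Y$. Every element of $\mathcal W$ is diagonal, so replacing $\bar Y$ by $P$ changes neither the constraints nor the value of $\phi$. ∎

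*Remark 4.1.* The inner problem of the double-loop method is the case $\phi=0$, with $H$ the frozen Kohn–Sham matrix. By the minimax theorem,

$$
E_{\rm ens}=\sup_{\mu}\Big\{\min_{P\in\mathcal G}\operatorname{Tr}\Big(\big(H+\textstyle\sum_j\mu_jW_j\big)P\Big)-\mu^\top b\Big\}.
$$

The expression in braces is the function that the inner loop maximizes. For commuting constraints, Corollary 4.1 therefore bounds its duality gap, for any functional and any orthonormal basis set.

## 5 Examples

In all examples $f(P)=\operatorname{Tr}(HP)$, so $\chi=0$.

### 5.1 Sharpness of the order

Let $n=3$, $p=1$, and $H=\mathbf 1\mathbf 1^\top-I$, with the constraints $P_{11}=P_{22}=1/3$. The feasible projectors are $xx^\top$ with $x_j=\pm1/\sqrt3$, so $E_{\rm pure}=-2/3$. The matrix $\frac12(I-\mathbf 1\mathbf 1^\top/3)$ attains $E_{\rm ens}=-1$. Since $h(H)\le3/2$, the constant in Corollary 4.1 cannot be smaller than $2/9$.

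At the regular global minimizer $x=(1,1,-1)^\top/\sqrt3$, the effective Hamiltonian is $H+\operatorname{Diag}(0,0,2)$, up to a multiple of $I$. Its eigenvalues are $-1,0,3$, and the occupied one is $0$. Two commuting constraints thus suffice to break the exact aufbau principle.

Now take $L$ uncoupled copies, with $p=L$ and all diagonal entries constrained to $1/3$. The direct sum of the individual minimizers lies $L/3$ above the ensemble energy, whereas Corollary 4.1 bounds the true gap independently of $L$. For large $L$, minimizers must therefore share orbitals between copies.

### 5.2 Necessity of the largest inversion

Let $n=2$, $p=1$, $H=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and $P_{11}=b\in(0,1)$. There are two feasible points, and both are regular local minimizers. At $x=(\sqrt b,\sqrt{1-b})^\top$, the identity $F_{12}=1$ gives

$$
\mathcal D=\Delta_1=\frac1{\sqrt{b(1-b)}}.
$$

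This is unbounded as $b\to0$, although $h(H)=1$.

### 5.3 Necessity of locality

Let $n=2r$, $p=r$, and $H=\operatorname{Diag}(I_r,0)$. Constrain the $m=r^2$ entries of the off-diagonal block of $P$ to vanish. Then $P=H$ is an isolated feasible point and a regular local minimizer, with $F=H$. It has $\Delta_1=\|H\|_2=1$, but

$$
\mathcal D=f(P)-E_{\rm pure}=\sqrt m.
$$

For the duality gap, take $r$ even, $n=3r$, $p=3r/2$, and $H=\operatorname{Diag}(0,-I_r,I_r)$. Writing $P$ in $r\times r$ blocks, impose the $m=r(r+1)/2$ constraints $P_{11}=I_r/2$. Then $E_{\rm ens}=-r$. A feasible projector is obtained by taking $P_{11}=P_{13}=P_{33}=I_r/2$, $P_{12}=P_{23}=0$, and any projector $P_{22}$ of rank $r/2$. For every feasible projector, $P^2=P$ gives

$$
f(P)+r=\operatorname{Tr}(I-P_{22})+\operatorname{Tr}P_{33}\ge\|P_{12}\|^2+\|P_{13}\|^2=\frac r4\ge\frac{\sqrt m}4.
$$

## 6 Conclusions

The aufbau principle can fail in CDFT, but under local constraints the failures do not add up. When $k$, the largest inversion, the coupling, and the curvature parameter stay bounded, the aufbau defect per occupied orbital is $O(1/p)$ at every second-order stationary point. For commuting constraints and bounded coupling, the same holds for the duality gap of the linear subproblem.

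The results have several limitations. The constants are large and have not been optimized, so the bounds describe scaling and are not useful error estimates for small molecules. The coupling can grow under basis refinement, and we do not claim that $\chi$ is independent of system size in a general atomic-orbital basis. Hirshfeld weights compressed to such a basis need not satisfy Assumption 1.1 with bounded $k$. Finally, Corollary 3.1 describes fixed points of DASSP and does not assert convergence to them. Estimates that are uniform in the basis, or that allow approximately local constraints, remain to be found.

## References

1. Y. Su, Y. Hu, X. Liu, and G. Hu. A damped subspace splitting algorithm for constrained density functional theory. arXiv:2608.05682.
2. Q. Wu and T. Van Voorhis. Direct optimization method to study constrained systems within density-functional theory. *Phys. Rev. A* 72:024502, 2005.
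3. V. Bach, E. H. Lieb, M. Loss, and J. P. Solovej. There are no unfilled shells in unrestricted Hartree–Fock theory. *Phys. Rev. Lett.* 72:2981, 1994.
4. F. Manganello. Ground states of the Kohn–Sham energy with prescribed occupation numbers. arXiv:2612.16872.
5. A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76:620–630, 1954.
6. M. Lewin, E. H. Lieb, and R. Seiringer. Universal functionals in density functional theory. arXiv:1912.10424.
7. G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23:339–358, 1998.
8. U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. arXiv:1902.11281.
9. A. Montanari. A Grothendieck-type inequality for local maxima. arXiv:1603.04064.
10. S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. arXiv:1703.08729.
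11. The Grothendieck landscape for a class of SDPs. arXiv:2612.40367.
12. B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25:569–590, 2001.
13. Y. Gao and D. Sun. A majorized penalty approach for calibrating rank constrained correlation matrix problems. Technical report, National University of Singapore, 2010.
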